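# Small Boundaries Make Random ReLU Networks Hard to Reverse-Engineer

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolnick and Körding showed that a deep ReLU network can often be recovered from queries by locating the boundaries between its linear regions. They suggested that the cost might be linear in the number of parameters. We prove that, under the random initialization used in their experiments, no polynomial number of queries suffices, already with two hidden layers. For width $n$ and input dimension $d=o(\log n/\log\log n)$, every algorithm needs $n^{(2/3-o(1))d}$ queries to recover the function, or even to count the neurons that switch in the second layer. The cause is that some neurons are active only inside tiny closed boundaries, whose positions cannot be predicted from the rest of the network. The exponent $2/3$ is sharp for finding neurons: with two hidden layers and at least two outputs, $n^{2d/3+1/3+o(1)}$ queries locate and count all of them.

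## 1 Introduction

A ReLU neuron reveals itself where it switches between its two states. The method of Rolnick and Körding (2020) begins by finding a point on the boundary where this happens, and then reads the weights from the way the boundary bends. Much of the later work on model extraction begins in the same way.

Finding that first point has usually been treated as the easy step. Rolnick and Körding note that a bounded boundary could escape their random lines. They regard such boundaries as rare, and propose that better sampling might deal with them. They also suggest that the number of queries could grow linearly with the number of parameters.

In this work, we determine how much better sampling can achieve on a random network. When the input dimension is small compared with the logarithm of the width, some second-layer neurons come very close to never being active. The smallest active regions have diameter about $n^{-2/3}$. We show that nothing is essentially better than exhaustive search at this resolution, even for an algorithm that is given the first layer.

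Our contributions are as follows.

- We prove that an adaptive algorithm with $n^{\beta d}$ queries, for $\beta<2/3$, misses at least $n^{1-3\beta/2-o(1)}$ second-layer neurons. It therefore cannot recover the function. This holds with two or more hidden layers and with unlimited computation.
- We show that a fixed set of queries attains this tradeoff.
- For two hidden layers and at least two outputs, we give an algorithm that locates and counts the second-layer neurons using $n^{2d/3+1/3+o(1)}$ queries.

With two hidden layers there are $\Theta(n^2)$ parameters. The lower bound is thus superlinear in the size of the network for every $d\ge4$, and superpolynomial as soon as $d\to\infty$. To our knowledge, no superlinear query lower bound was previously known for random networks with two hidden layers.

## 2 Related work

Networks with one hidden layer can be learned from queries in polynomial time (Chen et al., 2021). Daniely and Granot (2023) give an exact polynomial-time algorithm for two hidden layers. It assumes, among other things, that the first layer is no wider than the input. Our result shows that some restriction on the widths is necessary even on average. Carlini et al. (2020) and Canales-Martínez et al. (2024) develop practical attacks on deeper networks. The related question of identifiability is studied by Grigsby et al. (2023) and Grillo and Montúfar (2026).

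Jagielski et al. (2020) prove query lower bounds by placing a thin spike in a specially built network. The idea of hiding a small feature is theirs; we show that such features arise in random networks and find their size. Other hardness results concern worst-case networks (Chen et al., 2022) or statistical queries to random networks of growing depth (Das et al., 2020). Canales-Martínez et al. (2024) point out that rarely switching neurons can escape an attack. Ito et al. (2025) show experimentally that this problem worsens quickly with depth. Our bound is unconditional, applies to every algorithm, and needs only two hidden layers.

Hanin and Rolnick (2019) and Özkan and Hirsch (2026) study the expected total size of the boundaries in a random network. We need the smallest ones, and for this we borrow from work on Burgers turbulence. Sinai (1992) studied the points where integrated Brownian motion touches its convex hull. Bounding the number of such points by Hölder continuity goes back to Handa (1993). Molchan (2017) relates that number to the probability of staying below a barrier. Moving a barrier by a shift of Gaussian measure is also an established technique (Aurzada and Dereich, 2013). The new difficulty here is that the algorithm knows the first layer. Conditioning on it removes the symmetry between locations on which the classical argument depends.

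## 3 Theoretical framework

### 3.1 Random networks and queries

We consider fully connected ReLU networks $\mathcal N:\mathbb R^d\to\mathbb R^{n_{\rm out}}$ with $L\ge2$ hidden layers of width $n$. As in the experiments of Rolnick and Körding, all parameters are independent. Weights are $N(0,2/\text{fan-in})$ and biases are $N(0,1)$. Throughout, $n\to\infty$ and

$$1\le d=o(\log n/\log\log n),$$

which includes every fixed $d$. *With high probability* means with probability tending to one.

An algorithm knows the architecture. It chooses inputs $x$ adaptively, possibly at random, and receives $\mathcal N(x)$ exactly. Its computation is unrestricted.

The *boundary* $B_z$ of a neuron is the zero set of its preactivation $z(x)$. The neuron *switches* if $z$ takes both signs on $\mathbb R^d$. A set of inputs *misses* a switching neuron if the neuron has the same state at all of them.

### 3.2 Boundaries on the sphere

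Put $D=d+1$, and let $S$ be the unit sphere of $\mathbb R^D$ with Euclidean distance. For an input $x$, write

$$\tilde x=(\sqrt{2/d}\,x,\;1),\qquad u(x)=\tilde x/|\tilde x|.$$

This identifies input space with the open hemisphere $u_D>0$. The first-layer preactivations are $g_i\cdot\tilde x$, where the $g_i\in\mathbb R^D$ are independent standard Gaussian vectors. A second-layer neuron has preactivation $z(x)=|\tilde x|\,Z(u(x))$, where

$$Z(u)=Z_w(u)+b\,u_D,\qquad Z_w(u)=\sqrt{2/n}\sum_{i=1}^n w_i\operatorname{ReLU}(g_i\cdot u),$$

and $(w,b)$ is standard Gaussian. Given the first layer, the second-layer neurons are independent copies of the Gaussian field $Z$.

### 3.3 Main result

**Theorem 1 (Every algorithm misses neurons).** *Fix $0<\beta<2/3$ and $\varepsilon>0$, and let $2\le L\le2^{n/2}$. Consider any algorithm that makes at most $n^{\beta d}$ queries, and then outputs a function and an integer. With high probability, all of the following hold.*

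1. *At least $n^{1-3\beta/2-\varepsilon}$ second-layer neurons switch and have bounded boundaries, yet are inactive at every query.*
2. *The output function is not $\mathcal N$. If $L=2$, it differs from $\mathcal N$ by more than $n^{-3/2}$ at some $x$ with $|x|\le\sqrt d$.*
3. *The output integer is not the number of switching second-layer neurons.*

*The same is true if the algorithm is given the first layer and each query returns the post-ReLU activations of all neurons.*

The exponent in part 1 cannot be improved.

**Theorem 2 (A fixed sample is optimal).** *Fix $0<\beta\le2/3$. There is a fixed set of $n^{\beta d+o(1)}$ inputs that, with high probability, misses at most $n^{1-3\beta/2+o(1)}$ second-layer neurons. For $\beta=2/3$, the set can be chosen so that with high probability it misses none.*

We prove these theorems in Appendices C and D.

The intuition is as follows. About $nr$ first-layer hyperplanes cross a ball of radius $r$. Each changes the gradient of $Z$ by about $n^{-1/2}$, with a random sign. The gradient therefore varies by $r^{1/2}$ across the ball, and $Z$ falls by $r^{3/2}$ at distance $r$ from its maximum. Among $n$ neurons, the smallest positive maximum is about $1/n$. The corresponding active region should have radius $n^{-2/3}$.

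Two things could still help an algorithm. A barely active neuron might be active in many places at once, or the first layer might favor certain locations. Proposition 4 in Appendix B deals with both. Even given the first layer, *every* site has probability at least about $r^{d+3/2}$ of holding a neuron's entire active region.

## 4 Algorithm

We now show how to locate and count the neurons, for $L=2$, $d\ge2$ and $n_{\rm out}\ge2$. It is convenient to extend $\mathcal N$ to the positively homogeneous function $\tilde{\mathcal N}$ on $\{u_D>0\}$ with $\tilde{\mathcal N}(\tilde x)=\mathcal N(x)$. It is linear on each region, and one value of it costs one query.

### 4.1 Finding boundary points

**The sample.** For $r>0$, choose $O(1/r)^d$ points of the open hemisphere such that every point of the closed hemisphere is within $r$ of one of them. Add an $r$-net of the equator $u_D=0$, moved up to height $u_D=n^{-3}$. Call the result $X_r$. We take $r=n^{-2/3}(\log n)^{-4}$, and join $X_r$ by a spanning tree of chords of length at most $3r$.

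**Splitting edges.** Given a segment $[p,p']$, test whether

$$\tilde{\mathcal N}(p)+\tilde{\mathcal N}(p')=2\tilde{\mathcal N}\big((p+p')/2\big).$$

If so, discard the segment. Otherwise, repeat on its two halves. Apply this to every edge of the tree, down to depth $k_0=\lceil(\log n)^3\rceil$. The segments at that depth that are not discarded are called *terminal*.

### 4.2 Counting neurons

**Measuring a crossing.** At both ends of a terminal segment $[p,p']$, measure the Jacobian of $\tilde{\mathcal N}$ by finite differences. Their difference will be a rank-one matrix $ch^\top$, where $h^\perp$ is the local hyperplane of the boundary being crossed.

**Removing the first layer.** Following Rolnick and Körding, test whether $h^\perp$ is also a boundary far away. Choose a random point $q\in h^\perp$ in the open hemisphere, at distance at least $1$ from $p/|p|$. Take a small second difference at $q$ in the direction $h$. If it is nonzero, discard the segment.

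**Grouping.** Group the remaining segments by the line spanned by $c$. Return the number of groups and, for each group, the point where one of its segments meets $h^\perp$.

## 5 Discussion

### 5.1 Correctness and query complexity

**Theorem 3 (Correctness of the algorithm).** *Let $L=2$, $d\ge2$ and $n_{\rm out}\ge2$. With high probability, the algorithm of §4 uses at most $n^{2d/3+1/3+o(1)}$ queries, returns the number of switching second-layer neurons, and returns a point on the boundary of each.*

The proof is in Appendix E. With Theorem 1, it determines the cost of counting second-layer neurons, for fixed $d$, to within a factor $n^{1/3+o(1)}$.

We do not prove a matching upper bound for recovering the entire function. A neuron that has been found may have further small boundary components, and finding those may cost more.

### 5.2 Assumptions

Theorem 1 does not contradict the recovery theorem of Rolnick and Körding. That theorem assumes that the boundaries of connected neurons intersect, whereas a small boundary avoids most first-layer hyperplanes. Our result shows that the assumption cannot be removed at polynomial cost, even for their own random model. Nor is the obstacle an ambiguity in the parameters, since part 2 asks only for the function.

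The missed neurons affect a very small volume of inputs, so our bound does not prevent learning with small average error. The results are asymptotic, and we have not optimized the $n^{o(1)}$ factors.

### 5.3 Other architectures

Proposition 4 concerns a single neuron and holds for every $\beta<1$. Suppose that $L=2$ and that the second layer has width $n^\mu$. The proof of Theorem 1 then shows that $n^{\beta d}$ queries are insufficient for exact recovery whenever $\beta<\min(2\mu/3,1)$. For $\mu\ge3/2$, this is essentially one query for each of the roughly $n^d$ regions of the first layer.

## 6 Conclusion

For wide random networks on low-dimensional inputs, merely finding the neurons requires about $n^{2d/3}$ queries. No sampling rule can substantially reduce this cost, and two hidden layers already force it. It remains open whether the same exponent governs complete recovery, and what happens when $d$ is comparable to $\log n$.

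## Appendix A. Regularity of the first two layers

Write $\Lambda=\log n$, and assume that $n$ is large. The letter $C$ denotes absolute constants. Our assumption on $d$ gives

$$\Lambda^{O(d)}=n^{o(1)},\qquad n^{O(d)}\le e^{\Lambda^2}.$$

Fix $\beta\in(0,1)$ and a scale $r=n^{-\beta+o(1)}$. Let $Y$ be a maximal $r$-separated subset of $S$. A cap of radius $t\le1$ has normalized measure between $(t/C)^d$ and $(Ct)^d$, so $|Y|\le(C/r)^d$.

We use the following standard facts (Boucheron et al., 2013; for (F3), Bhatia, 1997, Theorem X.1.1).

- **(F1)** A centered Gaussian vector $\xi$ satisfies $\Pr\big[|\xi|>(1+t)(\mathbb E|\xi|^2)^{1/2}\big]\le e^{-t^2/2}$.
- **(F2)** If $|F|\le B$ and $\mathbb EF^2\le B$, the mean of $n$ independent copies of $F$ deviates from $\mathbb EF$ by more than $\tau\le1$ with probability at most $2e^{-n\tau^2/(4B)}$.
- **(F3)** Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ in operator norm.
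- **(F4)** For standard Gaussian $w$ and fixed $a$, we have $\Pr[w\in E]=\mathbb E\big[\mathbf 1_E(w+a)\,e^{-a\cdot w-|a|^2/2}\big]$. In particular, if $E=-E$, then $\Pr[w\in E+a]\ge e^{-|a|^2/2}\Pr[w\in E]$.
- **(F5)** (Sudakov–Fernique) If one centered Gaussian process has smaller increment variances than another, it has a smaller expected supremum.

**Lemma 1.** *With high probability, the first layer satisfies:*

(a) *$|g_i|\le\Lambda$ for all $i$, and $\sum_i(g_i\cdot u)^2\le4n|u|^2$ for all $u$;*

(b) *$\#\{i:|g_i\cdot y|\le t\}\le4nt$ for all $y\in Y$ and $t\ge r$;*

(c) *$0.39\le\frac1n\sum_i\operatorname{ReLU}(g_i\cdot u)\le0.41$ for all $u\in S$.*

*Proof.* Part (a) consists of the usual norm bounds for Gaussian vectors and matrices.

For (b), the count is binomial with mean at most $nt$. It exceeds $2nt$ with probability at most $e^{-nt/3}$. Take a union bound over $y$ and the values $t=2^kr\le1$, using $nr\gg\Lambda^2$.

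For (c), the mean is $(2\pi)^{-1/2}=0.398\ldots$, and the average is $2$-Lipschitz in $u$ by (a). Apply Gaussian concentration on a $10^{-3}$-net, which has $n^{o(1)}$ points. ∎

We call such a first layer *regular*. Write $Z(u)=(w,b)\cdot\Phi(u)$, where $\Phi$ is the feature vector. For a regular first layer, (a) and (c) give

$$|\Phi(u)|\ge|u|/2,\qquad|\Phi(u)-\Phi(u')|\le3|u-u'|.\tag{1}$$

For $y,u\in S$, let $\chi_i(y,u)$ indicate that exactly one of $g_i\cdot y$ and $g_i\cdot u$ is positive. This event is independent of $|g_i|$ and has probability at most $|u-y|/2$. When it occurs, both $|g_i\cdot y|$ and $|g_i\cdot u|$ are at most $|g_i||u-y|$.

Define the gradient of $Z_w$ at $y$ and the corresponding remainder by

$$V_y=\sqrt{2/n}\sum_iw_i\,g_i\,\mathbf 1[g_i\cdot y>0],$$

$$R_y(u)=Z_w(u)-V_y\cdot u=\sqrt{2/n}\sum_iw_i\,|g_i\cdot u|\,\chi_i(y,u).$$

Both are linear in $w$. We write $V_y(a)$ and $R_y(u;a)$ when $w$ is replaced by $a$. Note that $R_y(y)=0$.

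**Lemma 2.** *Fix a regular first layer. With probability at least $1-e^{-\Lambda^3}$, the following hold for all $y,u\in S$:*

$$|V_u-V_y|\le\Lambda^4(|u-y|+r)^{1/2},\qquad|R_y(u)|\le\Lambda^4(|u-y|+r)^{1/2}\,|u-y|.\tag{2}$$

*Proof.* Let $y'\in Y$ be within $r$ of $y$. If $\chi_i(y,u)=1$, then $|g_i\cdot y'|\le\Lambda(|u-y|+r)$. Lemma 1(a,b) therefore gives

$$\mathbb E|V_u-V_y|^2\le8\Lambda^3(|u-y|+r).$$

The vector $V_u-V_y$ depends only on the first-layer activation patterns at $u$ and $y$. By Sauer's lemma there are at most $(n+1)^{2D}$ pairs of patterns. Apply (F1) with $t=\Lambda^2$ to each pair to obtain the first inequality. The second follows by integrating the derivative of $R_y$ along the chord from $y$ to $u$. ∎

We call $w$ *tame* if it satisfies (2).

## Appendix B. The probability of a small boundary

Put $\rho=\Lambda^{16}r$.

**Proposition 4.** *With high probability, the first layer has the following property. For every $y\in Y$, the event*

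$$E_y=\big\{Z(y)\ge r^{3/2},\ \text{ and } Z(u)<0\text{ for all }u\in S\text{ with }|u-y|\ge\rho\big\}$$

*has conditional probability at least $r^{d+3/2}n^{-o(1)}$. Moreover, the event $E_\varnothing=\{Z<0\text{ on }S\}$ has conditional probability at least $n^{-o(1)}$. The $o(1)$ terms are deterministic and do not depend on $y$.*

We first show that the field has nearly the same law around all sites, on all scales above $\rho$. We then find one favorable site, transfer the estimate to every site, and shift the weights to create the small boundary.

### B.1 Comparing sites

Fix $y_*\in S$. Choose a finite set $N\subset\{u\in S:|u-y_*|\ge\rho\}$ such that every $u$ with $|u-y_*|\ge\rho$ lies within $\Lambda^{-8}|u-y_*|$ of $N$. Covering each of the $O(\Lambda)$ dyadic shells separately gives $|N|=\Lambda^{O(d)}$.

For each $y\in Y$, fix a rotation $O_y$ taking $y_*$ to $y$, and put $N_y=O_yN$. Define

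$$\ell=\sqrt{2/n}\sum_iw_ig_i,\qquad\xi_y=\Big(O_y^\top V_y,\ \ O_y^\top\ell,\ \ \big(R_y(u)/|u-y|^{3/2}\big)_{u\in N_y}\Big).$$

Given the first layer, $\xi_y$ is a centered Gaussian vector of dimension $m=n^{o(1)}$. Let $\kappa=(1-\beta)/4$.

**Lemma 3.** *With high probability, the first layer is regular and satisfies the following for all $y,y'\in Y$ and $u\in N_y$, where $s=|u-y|$ and covariances are taken over $w$:*

(a) *the covariance matrices of $\xi_y$ and $\xi_{y'}$ differ by at most $4n^{-\kappa}$ in each entry;*

(b) *$M_y=\operatorname{Cov}(V_y)$ satisfies $\|M_y-I\|\le1/2$;*

(c) *$|\operatorname{Cov}(\ell,R_y(u))|\le2\sqrt D\,n^{-\kappa}s^{3/2}$;*

(d) *$\frac1n\sum_i|g_i\cdot u|\,\chi_i(y,u)\ge s^2/6$.*

*Proof.* Each coordinate of $\xi_y$ has the form $\sqrt{2/n}\sum_iw_if(O_y^\top g_i)$, where $f$ belongs to a family of $m$ functions that does not depend on $y$. Multiply each $f(g)$ by $\mathbf 1[|g|\le\Lambda]$. This changes nothing for a regular first layer.

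Now $|f|\le\Lambda r^{-1/2}$ and $\mathbb Ef^2\le\Lambda^2$. For a remainder coordinate, this holds because $|f|\le\Lambda s^{-1/2}\chi$ and $\mathbb E\chi\le s/2$. Every product $F=ff'$ therefore satisfies the hypothesis of (F2) with $B=\Lambda^4/r$. So does the similarly truncated function $F=|g\cdot u|\chi/s^2$.

Apply (F2) with $\tau=n^{-\kappa}$. Since $nr\tau^2=n^{(1-\beta)/2+o(1)}$, a union bound shows that all the empirical means are within $n^{-\kappa}$ of their expectations with high probability.

Each covariance entry is twice such an empirical mean. Its expectation does not depend on $y$, by rotation invariance. This proves (a).

The symmetry $g\mapsto-g$ shows that the truncated expectation of $2gg^\top\mathbf 1[g\cdot y>0]$ is $(1-o(1))I$. It also shows that the truncated expectation of $g\,|g\cdot u|\chi$ is zero. These give (b) and (c).

Finally,

$$\mathbb E\,|g\cdot u|\chi=\frac{1-y\cdot u}{\sqrt{2\pi}}=\frac{s^2}{2\sqrt{2\pi}}>0.19\,s^2,$$

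and truncation changes this by $o(s^2)$. This gives (d). ∎

For the rest of this appendix, fix a first layer satisfying Lemma 3. Put $\eta=\Lambda^{-3}$, and define

$$A_y(t)=\Big\{w:\ |V_y|\le40t\sqrt D,\ \ |\ell|\le40t\sqrt D,\ \ R_y(u)\le t\eta|u-y|^{3/2}\text{ for all }u\in N_y\Big\}.$$

### B.2 One favorable site

We claim that some $y_0\in Y$ satisfies

$$\Pr[A_{y_0}(1)]\ge r^{d/2}n^{-o(1)}.\tag{3}$$

**A negative field.** By Lemma 1(a), $\mathbb E(Z_w(u)-Z_w(u'))^2\le8|u-u'|^2$. Use (F5) on the unit ball to compare $Z_w$ with $\sqrt8\,\gamma\cdot u$, where $\gamma$ is standard Gaussian. This gives $\mathbb E\sup_S|Z_w|\le2\sqrt{8D}$. The symmetric event $\sup_S|Z_w|\le12\sqrt D$ thus has probability at least $1/2$.

Translate this event by $a=-30\sqrt{D/n}\,(1,\dots,1)$. By Lemma 1(c), $-18\sqrt D\le Z_a\le-16\sqrt D$ on $S$. By (F4) and Lemma 2, the event

$$G=\big\{w\text{ is tame, and }-30\sqrt D\le Z_w\le-2\text{ on }S\big\}$$

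has probability at least $e^{-CD}=n^{-o(1)}$. If $w\in G$ and $|b|\le1$, then $Z<0$ on $S$. This proves the assertion about $E_\varnothing$.

**Contact points.** Fix $w\in G$. Since $\ell\cdot u=Z_w(u)-Z_w(-u)$, we have $|\ell|\le30\sqrt D$. Consider

$$K=\{v\in\mathbb R^D:\ Z_w(u)+v\cdot u\le0\text{ for all }u\in S\}.$$

This convex set contains the unit ball and lies in the ball of radius $30\sqrt D$.

Let $v\in\partial K$. The function $F(u)=Z_w(u)+v\cdot u$ is nonpositive on $\mathbb R^D$ and vanishes at some $u_*\in S$. Choose $y\in Y$ within $r$ of $u_*$.

The one-sided derivative of $F$ at $u_*$ in a unit direction $e$ is nonpositive. It equals $(V_{u'}+v)\cdot e$ for points $u'\in S$ arbitrarily close to $u_*$. Taking $e$ along $V_y+v$ and using (2), we obtain

$$|V_y+v|\le2\Lambda^4r^{1/2}.\tag{4}$$

Next, $F(u)=R_y(u)+(V_y+v)\cdot u$ and $F(u)\le F(u_*)$. For $s=|u-y|\ge\rho$, it follows that

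$$R_y(u)\le R_y(u_*)+|V_y+v|\,(s+r)\le6\Lambda^4r^{1/2}s\le6\Lambda^{-4}s^{3/2}\le\eta s^{3/2}.$$

Also $|V_y|\le31\sqrt D$ by (4). Hence $w\in A_y(1)$.

**Counting.** By (4), the surface $\partial K$ is covered by the balls of radius $2\Lambda^4r^{1/2}$ centered at $-V_y$, where $y$ ranges over the sites with $w\in A_y(1)$. Radial projection from $\partial K$ onto $S$ is surjective and $1$-Lipschitz. There must therefore be at least $(C\Lambda^4r^{1/2})^{-d}$ such sites. Taking expectations,

$$\sum_{y\in Y}\Pr[A_y(1)]\ge\Pr[G]\,(C\Lambda^4r^{1/2})^{-d}=r^{-d/2}n^{-o(1)}.$$

Since $|Y|\le(C/r)^d$, this proves (3).

### B.3 Every site is favorable

Let $\Sigma_y=\operatorname{Cov}(\xi_y)$. Couple $\xi_y$ and $\xi_{y_0}$ as $\Sigma_y^{1/2}\gamma$ and $\Sigma_{y_0}^{1/2}\gamma$, using the same standard Gaussian vector $\gamma$. By Lemma 3(a) and (F3),

$$|\xi_y-\xi_{y_0}|\le2\sqrt m\,n^{-\kappa/2}|\gamma|.$$

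By (F1), the right side is at most $\eta$ except with probability $e^{-\Lambda^3}$. This exceptional probability is negligible compared with (3). Consequently,

$$\Pr[A_y(2)]\ge r^{d/2}n^{-o(1)}\qquad\text{for every }y\in Y.\tag{5}$$

### B.4 Creating the boundary

Fix $y\in Y$ and a bias with $|b|\le1$. Write $e_D$ for the last coordinate vector. Let $T$ be the set of $t\in\mathbb R^D$ with

$$r^{3/2}\le t\cdot y\le2r^{3/2},\qquad|t-(t\cdot y)y|\le r^{1/2}.$$

Its volume is at least $r^{(d+3)/2}n^{-o(1)}$. Define

$$E'=\big\{w:\ V_y+be_D\in T,\ \text{ and }R_y(u)\le-\eta|u-y|^{3/2}\text{ for all }u\in N_y\big\}.$$

**A tame $w\in E'$ gives $E_y$.** Put $t=V_y+be_D$, so that $Z(u)=t\cdot u+R_y(u)$. Then $Z(y)=t\cdot y\ge r^{3/2}$.

Let $s=|u-y|\ge\rho$, and choose $u'\in N_y$ with $|u-u'|\le\Lambda^{-8}s$. By (2),

$$|R_y(u)-R_y(u')|=\big|(V_{u'}-V_y)\cdot(u-u')+R_{u'}(u)\big|\le3\Lambda^{-4}s^{3/2}.$$

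Hence $R_y(u)\le-\eta s^{3/2}/2$. On the other hand,

$$t\cdot u\le t\cdot y+|t|s\le4r^{1/2}s\le4\Lambda^{-8}s^{3/2}.$$

Thus $Z(u)<0$. It remains to bound $\Pr[E']$ from below, which we do using two shifts of $w$.

**Lowering the remainder.** Define

$$a^0_i=-\Lambda^{-2}n^{-1/2}\,(|g_i\cdot y|+\rho)^{-1/2}.$$

Summing Lemma 1(b) over dyadic ranges of $|g_i\cdot y|$ gives $|a^0|^2\le C\Lambda^{-3}$. In particular, $|V_y(a^0)|=o(1)$ by Lemma 1(a).

Let $u\in N_y$ and $s=|u-y|$. If $\chi_i(y,u)=1$, then $|g_i\cdot y|+\rho\le2\Lambda s$. Lemma 3(d) now gives

$$R_y(u;a^0)\le-\tfrac16\Lambda^{-5/2}s^{3/2}\le-4\eta s^{3/2}.\tag{6}$$

We also have $a^0\cdot w\le2\Lambda^{3/2}|a^0|\le C$, except with probability $e^{-2\Lambda^3}$. Let $A'$ be the part of $A_y(2)$ on which this holds. It still satisfies the bound (5).

**Adjusting the gradient.** Let $\mathcal B\subset\mathbb R^D$ be the ball of radius $200\sqrt D$, whose volume is at most $C^D$. For $v\in\mathcal B$, put $a^v_i=\sqrt{2/n}\,(g_i\cdot v)$. Then

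$$V_y(a^v)=M_yv,\qquad a^v\cdot w=v\cdot\ell,\qquad|a^v|^2\le8|v|^2.$$

For $u\in N_y$, Lemma 3(c) gives

$$|R_y(u;a^v)|=\big|v\cdot\operatorname{Cov}(\ell,R_y(u))\big|\le\eta s^{3/2}.\tag{7}$$

**Combining the shifts.** Let $w\in A'$ and $a=a^0+a^v$. By (6) and (7), the vector $w+a$ satisfies the remainder condition of $E'$ for every $v\in\mathcal B$. It satisfies the gradient condition exactly when

$$M_yv\in T-V_y(w)-V_y(a^0)-be_D.$$

By Lemma 3(b), all such $v$ lie in $\mathcal B$, and they form a set of volume at least $2^{-D}\operatorname{vol}(T)$. For these $w$ and $v$, we have $a\cdot w+|a|^2/2\le CD$.

Apply (F4) for each fixed $v$, and average over $v\in\mathcal B$. Fubini's theorem gives

$$\Pr[E']\ge\Pr[A']\,e^{-CD}\,\frac{2^{-D}\operatorname{vol}(T)}{\operatorname{vol}(\mathcal B)}\ge r^{d+3/2}n^{-o(1)}.$$

Subtract the negligible probability that $w$ is not tame, and integrate over $|b|\le1$. This proves Proposition 4. ∎

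## Appendix C. Proof of Theorem 1

Choose $\beta'\in(\beta,2/3)$ with $3(\beta'-\beta)/2<\varepsilon$. Apply Proposition 4 with $r=n^{-\beta'}$, and fix a first layer for which it holds. Fix also the random choices of the algorithm.

**Sites.** Let $Y'$ be a maximal $2\rho$-separated subset of $Y\cap\{u_D\ge0.6\}$. The caps of radius $3\rho$ about its points cover $\{u_D\ge0.7\}$. Therefore

$$J=|Y'|=r^{-d}n^{o(1)}\ge2n^{\beta d}+2.$$

The cap of radius $\rho$ about any $y\in Y'$ consists of inputs with $|x|\le\sqrt d$. A neuron in $E_y$ thus switches and has bounded boundary. The events $E_y$, for $y\in Y'$, and $E_\varnothing$ are pairwise disjoint.

Let $q=r^{d+3/2}n^{-o(1)}$ be the lower bound in Proposition 4. Put $p=qJ=r^{3/2}n^{o(1)}$, and note that $p\le\Pr[E_\varnothing]$.

**Labels.** We label the second-layer neurons independently, using extra randomness. A neuron in $E_y$ receives label $y$ with probability $q/\Pr[E_y]$. A neuron in $E_\varnothing$ receives label $\varnothing$ with probability $p/\Pr[E_\varnothing]$. All other neurons remain unlabeled. Each site label then has probability exactly $q$, and $\varnothing$ has probability $p$.

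**A stronger oracle.** Tell the algorithm which neurons are labeled, but not their labels. Give it all parameters except the biases, incoming weights and outgoing weights of those neurons.

A query $x$ has $|u(x)-y|<\rho$ for at most one $y\in Y'$. If there is such a site, *open* it: reveal all neurons labeled $y$, with their parameters. Every unrevealed neuron is inactive at $x$. The revealed information therefore determines $\mathcal N(x)$ and all post-ReLU activations. After the last query, open further sites until exactly $\lfloor J/2\rfloor$ are open.

By induction on the number of openings, the unrevealed neurons are conditionally independent given the history. Their labels follow the original distribution restricted to $\varnothing$ and the unopened sites. Their outgoing weights remain independent Gaussians, independent of their labels and incoming parameters.

**Part 1.** When $k$ sites are unopened, the next opening reveals each remaining neuron with a site label independently with probability $1/k$. This holds whichever site is chosen. The number of such neurons left at the end is therefore binomial with parameters $n$ and $q\lceil J/2\rceil$. Its mean is $n^{1-3\beta'/2+o(1)}$, which tends to infinity. Part 1 follows by concentration.

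**Part 3.** By part 1, the number $H$ of unrevealed neurons tends to infinity in probability. Given the history, each has a site label independently with probability

$$\frac{q\lceil J/2\rceil}{p+q\lceil J/2\rceil}\in[1/3,1/2].$$

Those with site labels switch, and the others do not. The number of switching neurons is thus a known integer plus a binomial variable. Any guess is correct with conditional probability $O(H^{-1/2})$.

**Part 2.** Take the first unrevealed neuron $z$ with a site label $y$, and let $x$ be the input with $u(x)=y$. Then $z(x)\ge r^{3/2}$. Condition on everything except the outgoing weights of $z$. This fixes the algorithm's output.

If $L=2$, the first coordinate of $\mathcal N(x)$ is conditionally Gaussian, with standard deviation at least $\sqrt{2/n}\,r^{3/2}$. It lies within $n^{-3/2}$ of the algorithm's value with probability $O(n^{-1}r^{-3/2})=o(1)$.

Suppose that $L>2$. There are at most $n$ candidates for $x$, all determined by the first two layers and the labels. At a given candidate, each later layer is entirely inactive with probability $2^{-n}$. So, except with probability $nL2^{-n}=o(1)$, every later layer has an active neuron at $x$.

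For each later activation pattern with this property, the first coordinate of $\mathcal N(x)$ is an affine function of the outgoing weights of $z$. This function is almost surely nonconstant, because one of its coefficients is $z(x)$ times a nonzero polynomial in the later weights. It equals the algorithm's value with probability zero. There are finitely many patterns, so part 2 follows. ∎

## Appendix D. Proof of Theorem 2

We use the set $X_r$ of §4.1, which has $O(1/r)^d$ points. Fix a regular first layer. With high probability, every second-layer neuron is tame and satisfies $|(w,b)|\le2\sqrt n$. By (1), its field $Z$ is then $6\sqrt n$-Lipschitz.

**Peaks that are not too low are seen.** For such a neuron, let $M$ be the maximum of $Z$ on the closed hemisphere, attained at $u_*$. Suppose that $M>8\Lambda^4r^{3/2}$. Let $P$ be the tangent space at $u_*$ to the equator if $u_*$ lies on it, and to $S$ otherwise.

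All one-sided derivatives of $Z$ at $u_*$ along $P$ are nonpositive. As in the proof of (4), the projection of $V_{u_*}+be_D$ onto $P$ therefore has norm at most $\Lambda^4r^{1/2}$.

Choose a net point $u$ within $r$ of $u_*$, using the equatorial net in the equatorial case. By (2),

$$Z(u)=(V_{u_*}+be_D)\cdot u+R_{u_*}(u)\ge M/2-3\Lambda^4r^{3/2}>\Lambda^4r^{3/2}.$$

Moving an equatorial point to height $n^{-3}$ changes $Z$ by only $O(n^{-5/2})$. So $Z$ is positive at some point of $X_r$.

**Low peaks are rare.** Decompose $w$ along the unit vector $(1,\dots,1)/\sqrt n$ and its orthogonal complement. By Lemma 1(c), $M$ increases at rate at least $1/2$ with the first component, which is an independent standard Gaussian. Hence $\Pr[0<M\le t]\le t$ for all $t>0$.

The same two arguments apply to $-Z$. Apart from the exceptional events above, the expected number of missed neurons is therefore at most $16n\Lambda^4r^{3/2}$. Taking $r=n^{-\beta}$ and applying Markov's inequality proves the first claim.

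For the second claim, take $r=n^{-2/3}\Lambda^{-4}$. The expectation is then $O(\Lambda^{-2})$, and $|X_r|=n^{2d/3+o(1)}$. ∎

## Appendix E. Proof of Theorem 3

We work on the event that the first layer is regular and that $X_r$ misses no second-layer neuron.

**The second layer is nowhere entirely inactive.** At a fixed $u\in S$, each second-layer neuron has $Z(u)\ge0.1$ with probability at least $1/3$, by (1). A union bound shows that, with high probability, some neuron has this property at each point of a $(1/n)$-net. The Lipschitz bound of Appendix D then gives an active second-layer neuron at every input.

**The midpoint test is exact.** Almost surely, none of the finitely many possible subdivision points lies on a boundary. If $p$ and $p'$ have the same activation pattern, then $\tilde{\mathcal N}$ is linear between them, because activation regions are convex.

Otherwise, some neuron is active at one endpoint, say $p$, and inactive at the other. By the preceding paragraph, there is a path from this neuron to the first output that is active at $p$. For fixed patterns, the first coordinate of the second difference is a polynomial in the parameters. Consider the monomial formed by this neuron's bias and the weights along the path. Its coefficient is

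$$p_D-(p_D+p'_D)\,\mathbf 1[\text{the path is active at the midpoint}]\ne0.$$

The second difference is therefore almost surely nonzero. Thus a segment is discarded exactly when its endpoints have the same pattern.

Every switching second-layer neuron changes state along some edge of the tree. At each subdivision it changes state along one of the two halves. It therefore changes state along a terminal segment.

**Number of queries.** Consider a fixed segment of length $\sigma$ within an edge. A first-layer neuron has different states at its ends with probability $O(\sigma)$. Given a regular first layer, the same holds for a second-layer neuron. Indeed, the probability is the angle between the two feature vectors divided by $\pi$, and (1) applies.

At each depth, an edge therefore contains $O(nr)$ undiscarded segments in expectation. Each costs $O(1)$ queries, or $O(D)$ if it is terminal. The expected total is

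$$O\big(|X_r|\,(1+nrk_0D)\big)\le n^{2d/3+1/3+o(1)}.$$

Markov's inequality gives the same bound with high probability.

**Terminal segments have one crossing.** Neurons within a layer are independent given the preceding layers. The estimates above thus show that two specified neurons both change state along a segment with probability $O(\sigma^2)$. The expected number of terminal segments with two changes is $O(|X_r|n^22^{-k_0})=o(1)$.

With high probability, then, the patterns at the ends of each terminal segment differ in exactly one neuron. The two Jacobians differ by $ch^\top$, with the following factors up to scale.

- For first-layer neuron $i$, we have $h=g_i$. The vector $c$ is a nontrivial linear combination of the outgoing vectors of the active second-layer neurons, and is almost surely nonzero.
- For a second-layer neuron, $h$ is its gradient in the first-layer region containing the segment, and $c$ is its outgoing weight vector. The segment meets $h^\perp$ on the neuron's boundary.

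**The test separates the layers.** Since $d\ge2$, the admissible points $q$ include a nonempty relatively open subset of $h^\perp\cap S$. We draw $q$ from a density on this set.

The point $q$ has a different first-layer pattern from $\hat p=p/|p|$. Otherwise, Lemma 1(c) would give

$$0.78\le\frac1n\sum_i\operatorname{ReLU}\big(g_i\cdot(\hat p+q)\big)\le0.41\,|\hat p+q|\le0.41\sqrt3,$$

which is false.

A local gradient of a second-layer neuron has the form $h=h_0+be_D$. It is parallel to a given vector outside $\mathbb Re_D$ for at most one value of $b$. Apply this to each $g_i$, to the local gradients of the other second-layer neurons, and to the differences between $h$ and the same neuron's gradients in other first-layer regions. Almost surely, all these vectors lie outside $\mathbb Re_D$, and none depends on $b$. It follows that all local hyperplanes of second-layer neurons are almost surely distinct from each other and from the first-layer hyperplanes.

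If $h$ comes from the second layer, $q$ therefore lies on no boundary almost surely, and a small second difference vanishes. If $h$ comes from the first layer, $q$ lies on that boundary alone. Some second-layer neuron is active there, so the second difference is almost surely nonzero.

These local measurements are exact for all sufficiently small step sizes, and their cost does not depend on the step size. We can therefore fix a step size, depending only on the architecture, for which all of them are exact with high probability.

Finally, since $n_{\rm out}\ge2$, the outgoing vectors of distinct second-layer neurons are almost surely not parallel. The groups formed by the algorithm are thus in bijection with the switching second-layer neurons, and each returned point lies on the corresponding boundary. ∎
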